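# Sampled Gradients Make Retraining Converge: Exponential Mixing for Strategic Populations without Displacement Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner that retrains by minibatch stochastic gradient descent (SGD) while a strategic population responds through a nonlocal Fokker–Planck equation. Conger, Hoffmann, Mazumdar and Ratliff introduced this model and proved convergence for exact gradients under displacement convexity. They asked whether convergence survives estimated gradients and intermediate timescales. We show that with sampled gradients, displacement convexity can be dropped altogether. For a class of models that includes logistic classifiers, and for sufficiently frequent updates, the joint law of the population and the model converges exponentially from every initial condition. Objectives may be aligned, competing or neither, and one sample per class suffices. There are finitely many ergodic limits, and only one if the population has a unique steady state under some model that the learner can reach. No noise is added to the algorithm. Because the system draws only finitely many random numbers per unit time, the approximate controllability behind hypoelliptic mixing theorems fails. We replace it by a counting argument.

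## 1 Introduction

A deployed classifier changes the data on which it will next be trained. People alter their attributes to obtain better decisions, and they imitate one another. Conger, Hoffmann, Mazumdar and Ratliff [1] model this loop by coupling the learner's gradient descent to a Wasserstein gradient flow for the population. Their simulations show effects, such as polarization, that a model of the mean alone would miss.

Their theorems do not reach these effects. In the competitive case, [1] assumes infinitely separated timescales and a displacement concave energy. The second assumption makes every steady population log-concave, hence unimodal. The sequels [2, 3] remove the timescale separation but keep displacement convexity or monotonicity. For the related mean-field descent-ascent flow, equilibria are locally stable [4], while global convergence can fail [5]. In performative prediction [6], the standard convergence theorems for SGD require weak feedback [7, 8]. Guarantees for arbitrary feedback concern a mixture of past models [9], and do not describe the state of a population with its own dynamics.

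Section 5 of [1] asks whether convergence holds with an estimated gradient, and whether it holds between the timescale extremes. We treat both questions for the minibatch estimator simulated in [1, Appendix E.3].

**Contributions.** We prove that sufficiently frequent SGD retraining converges exponentially in law, with no convexity assumption on the population and no smallness assumption on the feedback (Theorem 1). For ridge-regularized logistic regression on normalized inputs, the limit is unique whenever the reference distribution is strongly log-concave and the interaction is convex (Theorem 3). A unique limit also describes large finite populations, uniformly in time (Theorem 2). In an explicit example, exact gradients always leave at least three steady states, while SGD has a unique limit exactly below a critical ridge parameter (Theorem 4).

From the population's point of view, the sampling error is a common noise. Brownian common noise restores uniqueness for McKean–Vlasov equations with strong attraction to the mean and little individual noise [10, 11]. Divergence-free transport noise is studied in [12]. Our strategy of cancelling a perturbation of the state by shifting the noise is due to Hairer and Mattingly [13] and, for bounded noise, to Kuksin, Nersesyan and Shirikyan [14]. Both use infinitely many random variables per unit time, so that the derivative of the solution with respect to the noise can have dense range. For SGD this derivative has finite rank on every finite horizon. Degenerate kicks are handled in [15], but in finite dimensions.

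The new ingredient is Proposition 7, which plays the role of Norris's lemma [16]. An obstruction to control must satisfy one equation for each of the first $\tau^{-1/2}$ updates, where $\tau$ is the retraining period. Up to negligible error there are only $\exp(O(\tau^{-1/4}))$ candidate obstructions, and each fresh batch eliminates a given candidate with probability bounded below.

## 2 Problem Formulation

An agent with attributes $z\in\mathbb R^d$ pays $J(z,x)$ under the model $x\in\mathbb R^m$. As in [1], the population follows the Wasserstein gradient flow of

$$\mathcal E(\rho,x)=\int J(z,x)\,d\rho+\alpha\,KL(\rho\,|\,\tilde\rho)+\frac12\int\rho\,W*\rho ,\qquad\alpha>0 .$$

With $U=J-\alpha\log\tilde\rho$, this flow reads

$$\partial_t\rho=\alpha\Delta\rho-\operatorname{div}(\rho F_t),\qquad F_t=-\nabla_zU(\cdot,x(t))-\nabla W*\rho_t .\tag{1}$$

Its solution is the law of $dZ_t=F_t(Z_t)\,dt+\sqrt{2\alpha}\,dB_t$, with the path $x(\cdot)$ held fixed. Our coefficients will be Lipschitz, so this is well posed [17].

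The learner has loss $f_1$ on the strategic population and loss $f_2$ on a fixed population $\bar\rho$. At time $t_k=k\tau$ it draws a batch

$$\zeta_k=(z^1,\dots,z^n,\bar z^1,\dots,\bar z^n)\sim\rho_{t_k}^{\otimes n}\otimes\bar\rho^{\otimes n}$$

and updates

$$x_{k+1}=x_k-\gamma\,g(\zeta_k,x_k),\qquad g(\zeta,x)=\frac1n\sum_{i=1}^n\big[\nabla_xf_1(z^i,x)+\nabla_xf_2(\bar z^i,x)\big]+\beta x .\tag{2}$$

It deploys $x(t)=x_{k+1}$ on $[t_k,t_{k+1})$. The batch size $n\ge1$ and the ridge parameter $\beta>0$ are fixed. The ratio $\gamma/\tau$ is the learner's speed relative to the population. The aligned and competitive cases of [1] are $J=f_1$ and $J=-f_1$. We require no relation between $J$ and $f_1$.

The state $u_k=(\rho_{t_k},x_k)$ is a Markov chain. We write $u_{k+1}=\Theta(u_k,\zeta_k)$, denote the transition operator by $P$, and set $M_2(\rho)=\int|z|^2d\rho$.

**Definition 1 (Distance between laws).** Let $\mathsf d(u,u')=W_1(\rho,\rho')+|x-x'|$. A *test function* is a function of the state that is bounded by 1 and 1-Lipschitz for $\mathsf d$. We write $\|\pi-\pi'\|_{BL}$ for the supremum of $\int\varphi\,d(\pi-\pi')$ over test functions.

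## 3 Results

### 3.1 Assumptions

**Assumption 1 (Losses).** The functions $f_1,f_2$ are smooth and convex in $x$, and $|\nabla_xf_i|\le L$. Fix a closed ball $\mathcal X$ centered at $0$ with radius at least $2L/\beta$. On $\mathbb R^d\times\mathcal X$, the derivatives $\nabla_x^2f_i$ and $\nabla_z\nabla_xf_i$ are bounded. The density $\bar\rho$ is positive, continuous and in $W^{1,1}$.

Fix $\gamma_0>0$ with $\gamma_0D_xg\preceq \mathrm{Id}$ on $\mathcal X$. For $\gamma\le\gamma_0$ and any batch $\zeta$, the update (2) is a contraction of $\mathcal X$. Its fixed point $\hat x(\zeta)$ is the regularized empirical risk minimizer of that batch.

**Assumption 2 (Confinement).** The functions $U$ and $W$ are smooth, and $W$ is even. All derivatives of positive order of $\nabla_zU$ and of $\nabla W$ are bounded on $\mathbb R^d\times\mathcal X$. For some $\lambda>0$ and all $x\in\mathcal X$,

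$$z\cdot\nabla_zU(z,x)\ge\lambda|z|^2-L,\qquad z\cdot\nabla W(z)\ge-L(1+|z|).$$

**Assumption 3 (Nondegenerate sampling).** For each $x\in\mathcal X$, the matrix $D_\zeta g(\zeta,x)$ has rank $m$ for almost every $\zeta$.

**Assumption 4 (Expressive incentives).** Let $x\in\mathcal X$, and let $\sigma$ be a continuous function with $\int\sigma=0$ and $|\sigma(z)|\le Ce^{-c|z|^2}$ for some $C,c>0$. If $\int\sigma(z)\,\partial_x^\nu J(z,x)\,dz=0$ for every multi-index $\nu\ne0$, then $\sigma=0$.

- Neither $U$ nor $W$ need be convex. The population may have several steady states under a single model.
- Assumption 4 is a local form of Cybenko's discriminatory property [18]. It holds for the one-parameter logistic classifier of [1]. It fails for the mean-shift incentive $J=x\cdot z$.

### 3.2 Convergence of Sampled Retraining

**Theorem 1.** *Let Assumptions 1–4 hold and let $A\ge1$. There is $\tau_0>0$ such that the following hold whenever $\tau\le\tau_0$ and $\tau^A\le\gamma\le\gamma_0$.*

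*(a) The chain on $\mathcal P_2(\mathbb R^d)\times\mathcal X$ has finitely many ergodic invariant laws $\pi_1,\dots,\pi_I$, with $I\ge1$. Their supports are compact and disjoint, and the populations in them have smooth positive densities.*

*(b) There are $C,c>0$ such that for every initial state $u_0$, some convex combination $\pi_{u_0}$ of the $\pi_i$ satisfies*

$$\|\operatorname{Law}(u_k)-\pi_{u_0}\|_{BL}\le C\,(1+M_2(\rho_0))\,e^{-ck}\qquad\text{for all }k\ge0 .$$

*For every test function $\varphi$, the averages $\frac1k\sum_{j<k}\varphi(u_j)$ converge almost surely. If $I=1$, their limit is $\int\varphi\,d\pi_1$.*

*(c) For every batch $\zeta$, the number $I$ is at most the number of steady states of (1) with $x(t)\equiv\hat x(\zeta)$. In particular, $I=1$ if that steady state is unique for a single batch.*

*Proof.* (Sketch) With high probability, a small change in the samples cancels most of a small change in the state. This gives a Doeblin–Fortet inequality, so $P$ is quasi-compact on Lipschitz functions. Repeating one batch freezes the model and turns (1) into an autonomous gradient flow. Hence every closed invariant set contains a rest point, which excludes periodicity and gives (c). The full proof is in Appendices A and B. ∎

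With $A=2$, the theorem covers every speed ratio $\gamma/\tau\in[\tau,\gamma_0/\tau]$. Any prescribed ratio is therefore allowed once $\tau$ is small. The constants $C,c$ depend on $\tau$ and $\gamma$.

### 3.3 Finite Populations

Replace (1) by $N$ agents with deterministic initial positions and dynamics

$$dZ^i=-\nabla_zU(Z^i,x(t))\,dt-\frac1N\sum_j\nabla W(Z^i-Z^j)\,dt+\sqrt{2\alpha}\,dB^i .$$

The learner samples with replacement from the empirical measure $\rho^N_t$. Let $u_k^N=(\rho^N_{t_k},x_k)$.

**Theorem 2.** *In the setting of Theorem 1, suppose $I=1$. There are $C,c>0$ such that for all $N$ and $k$,*

$$\|\operatorname{Law}(u_k^N)-\pi_1\|_{BL}\le C\,(1+M_2(\rho_0^N))\,(e^{-ck}+N^{-c}).$$

*Proof.* (Sketch) Compare the two systems over the last $O(\log N)$ updates and apply Theorem 1(b). See Appendix C. ∎

## 4 Examples

Let $\ell(s)=\log(1+e^s)$. Given a score $S(z,x)$, take $f_1=\ell(S)$ and $f_2=\ell(-S)$. Take $J=\psi(S)$, where $\psi$ is $\ell$ (aligned), $-\ell$ (competitive) or $-\ell'$ (agents maximize their acceptance probability). Assume that $-\alpha\log\tilde\rho$ and $W$ meet the conditions on $U$ and $W$ in Assumption 2, as Gaussian $\tilde\rho$ and convex quadratic $W$ do. Let $\bar\rho$ be as in Assumption 1. Proofs are in Appendix D.

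### 4.1 Logistic Classifiers

We consider two scores.

- The *threshold classifier* of [1] has $d=m=1$ and $S=bz-x$, with $b>0$.
- The *linear classifier* has $m=d+1$ and $S=x\cdot\phi(z)$, with $\phi(z)=(z,1)/\sqrt{1+|z|^2}$. Every affine hyperplane is one of its decision boundaries.

**Theorem 3.** *Both classifiers satisfy Assumptions 1–4 for all $\alpha,\beta>0$ and $n\ge1$. Moreover, $I=1$ in Theorem 1 in each of these cases:*

*(a) the classifier is linear, $\tilde\rho$ is strongly log-concave and $W$ is convex;*

*(b) $W=0$.*

Part (a) does not ask the regularizer to dominate the curvature of $f_1$, as [1] does. Part (b) includes the sampled version of the polarizing example in [1, Section 4.1].

### 4.2 A Sharp Threshold for Uniqueness

**Theorem 4.** *Take the competitive threshold classifier with $b=2$, $\alpha=1$, $\tilde\rho=\mathcal N(-10,10)$, $\bar\rho=\mathcal N(0,1)$ and $W(z)=\frac9{20}z^2$.*

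*(a) With exact gradients, the coupled system has at least three steady states, for every $\beta>0$ and every learning speed.*

*(b) With sampled gradients, in the regime of Theorem 1, the invariant law is unique if and only if*

$$\beta<\frac1{12\sqrt2-2\operatorname{arcosh}3}\approx0.0744 .$$

Thus sampling can remove all long-run dependence on the initial population. In this example the uniqueness criterion of Theorem 1(c) is also necessary.

## 5 Future Directions, Limitations, and Broader Impact

The convergence proved here is in law. A single trajectory keeps fluctuating, and the invariant law need not concentrate at a Nash equilibrium. The constants $\tau_0,C,c$ come from compactness arguments and are not explicit. In examples like Theorem 4 we expect mixing to be very slow for small $\gamma$. Quantifying this, and treating long retraining periods, remain open.

**Broader Impacts.** When $I=1$, long-run statistics such as the fraction of agents misclassified do not depend on the state at deployment. Theorem 4 shows that strong regularization can instead lock in an initial disparity permanently.

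## A General structure and preliminaries

A *path* is a piecewise constant function $x(\cdot)$ with values in $\mathcal X$. Before Section B.3, constants $C,c>0$ are independent of $\tau$, $\gamma$, the path and the initial state. Constants $C_\tau$ may depend on $\tau$ and $\gamma$. Put $\langle z\rangle=\sqrt{1+|z|^2}$ and $a=\lambda/(24\alpha)$, and define

$$H=L^2(e^{2a|z|^2}dz),\qquad H'=L^2(e^{-2a|z|^2}dz),\qquad H_0=\Big\{\xi\in H:\int\xi=0\Big\}.$$

We write $\|\cdot\|$ for the norm of $H$ and $\langle p,\xi\rangle=\int p\,\xi$ for the duality.

We use the interior parabolic estimates [19] in the following form. Suppose $\pm\partial_tf=\alpha\Delta f+\mathsf b\cdot\nabla f+\mathsf cf+\mathsf s$, where $\mathsf b,\mathsf c,\mathsf s$ and all their $z$-derivatives are $O(\langle z\rangle)$, uniformly in $t$. Let $Q$ be the parabolic cylinder of radius $1/(2\langle z\rangle)$ at $(t,z)$, lying in the past for the sign $+$ and in the future for the sign $-$. Rescaling $Q$ to unit size makes the coefficients bounded. Hence, when $\mathsf s=0$,

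$$|\partial_z^\nu f(t,z)|\le C_\nu\langle z\rangle^{C_\nu}\|f\|_{L^1(Q)} .\tag{3}$$

A nonzero $\mathsf s$ adds a term $C_\nu\langle z\rangle^{C_\nu}$.

Synchronous coupling of two solutions of (1) gives

$$W_1(\rho_t,\rho_t')\le e^{Ct}\Big(W_1(\rho_0,\rho'_0)+\sup_{[0,t)}|x-x'|\Big).\tag{4}$$

### A.1 A compact state space

**Lemma 5.** *There is a compact set $\mathcal K\subset H$ of probability densities, invariant under (1) for every path, with the following properties. Every $\rho\in\mathcal K$ satisfies*

$$|\partial^\nu\rho(z)|\le C_\nu e^{-2a|z|^2},\qquad\inf_{|z|\le R}\rho(z)\ge c_R>0 .\tag{5}$$

*For every path and every $\rho_0\in\mathcal P_2$,*

$$\operatorname{dist}_{W_1}(\rho_t,\mathcal K)\le C(1+M_2(\rho_0))e^{-ct}.\tag{6}$$

*Proof.* Let $Z'$ be an independent copy of $Z$. Since $W$ is even, Assumption 2 gives, for a suitable constant $R_1$,

$$\dot M_2=2\alpha d-2\,\mathbb E[Z\cdot\nabla_zU]-\mathbb E[(Z-Z')\cdot\nabla W(Z-Z')]\le\lambda\,(R_1/4-M_2).\tag{7}$$

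While $M_2\le R_1$, we have $|F_t|\le C\langle z\rangle$ and $z\cdot F_t\le C-\frac\lambda2|z|^2$. Therefore, for $0<s\le3a$,

$$(\alpha\Delta+F_t\cdot\nabla)e^{s|z|^2}\le\big(C-\tfrac\lambda2s|z|^2\big)e^{s|z|^2}.\tag{8}$$

Let $\Gamma(\rho)=\log\int e^{3a|z|^2}d\rho$. By Itô's formula and Jensen's inequality for $y\log y$, we get $\dot\Gamma\le\frac\lambda2(R_2-1-\Gamma)$ for a constant $R_2\ge1$. The same holds for the law of $Z$ conditioned on an earlier event. In particular, $\mathcal B=\{M_2\le R_1,\ \Gamma\le R_2\}$ is invariant.

Let $\mathcal K$ be the closure in $H$ of the set of all $\rho_1$ obtained from $\rho_0\in\mathcal B$ along any path. The upper bound in (5) follows from (3) and $\Gamma\le R_2$. The lower bound follows from the parabolic Harnack inequality, because a fixed ball always carries half the mass. Compactness follows from (5) and Arzelà–Ascoli. Invariance follows from that of $\mathcal B$ and from (4), since the $W_1$ and $H$ topologies agree on $\mathcal K$.

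To prove (6), write $t=2t'+1$. The distance is always at most $C(1+M_2(\rho_0))^{1/2}$. This suffices if $t'$ is bounded or if $M_2(\rho_0)e^{-\lambda t'}>R_1/4$.

Otherwise, $M_2\le R_1/2$ from time $t'$ on. The event $G=\{3a|Z_{t'}|^2\le e^{\lambda t'/2}\}$ then has $\mathbb P(G^c)\le Ce^{-\lambda t'/2}\le\frac12$. The law of $Z_{2t'}$ given $G$ lies in $\mathcal B$, and its $W_1$-distance from $\rho_{2t'}$ is at most $C\,\mathbb P(G^c)^{1/2}$. Evolve both measures for one more unit of time and apply (4). ∎

### A.2 The linearized dynamics

Fix $T\in[1,2]$, a path, and a solution $\rho_t$ in $\mathcal K$. A perturbation $(\xi_0,y(\cdot))$ of $(\rho_0,x(\cdot))$ evolves by

$$\partial_t\xi=\mathcal A_t\xi+\operatorname{div}\big(\rho_t\nabla_z[\,y(t)\cdot\nabla_xJ(\cdot,x(t))\,]\big),\tag{9}$$

$$\mathcal A_t\xi=\alpha\Delta\xi-\operatorname{div}(\xi F_t)+\operatorname{div}(\rho_t\nabla W*\xi).$$

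The adjoint equation is

$$-\partial_tp=\alpha\Delta p+F_t\cdot\nabla p+\int p(z')\operatorname{div}_{z'}\big(\rho_t(z')\nabla W(z'-z)\big)\,dz'.\tag{10}$$

We measure differences of data by $\|\rho_0-\rho_0'\|+\sup|x-x'|$.

**Lemma 6.** *(a) Let $\rho',\rho''$ be solutions in $\mathcal K$ whose data differ by $\delta$. Then $\sup_{t\le T}\|\rho''_t-\rho'_t\|\le C\delta$. If both sets of data are within $\varepsilon$ of $(\rho_0,x)$, then*

$$\|\rho''_T-\rho'_T-\xi_T\|\le C\varepsilon\delta,$$

*where $\xi$ solves (9) with $\xi_0=\rho_0''-\rho_0'$ and $y=x''-x'$.*

*(b) There is $a_1<a$ such that every solution of (10) with $\|p_T\|_{H'}\le1$ satisfies*

$$|\partial^\nu p_t(z)|\le C_\nu e^{a_1|z|^2}\qquad\text{for }0\le t\le\tfrac12 .\tag{11}$$

*In particular, for $y=0$ the map $\xi_0\mapsto\xi_T$ is compact on $H$.*

*Proof.* Let $a'=ae^{-\lambda/16}$ and $w=e^{s(t)|z|^2}$, where $2a'\le s\le2a$ and $\dot s\le\lambda s/4$. If $\partial_t\xi=\alpha\Delta\xi-\operatorname{div}(\xi F_t)+\operatorname{div}j$, then

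$$\frac{d}{dt}\int\xi^2w=-2\alpha\int|\nabla\xi|^2w+\int\xi^2\big(\partial_tw+\alpha\Delta w+F_t\cdot\nabla w-w\operatorname{div}F_t\big)-2\int j\cdot(\nabla\xi+2sz\xi)\,w .$$

By (8) and Young's inequality,

$$\frac{d}{dt}\int\xi^2w+c\int\big(|\nabla\xi|^2+|z|^2\xi^2\big)w\le C\int\big(\xi^2+|j|^2\big)w .\tag{12}$$

By (5), the flux $j=\rho_t\nabla W*\xi$ obeys $\int|j|^2w\le C\int\xi^2w$. So (12) also holds for $\partial_t\xi=\mathcal A_t\xi+\operatorname{div}j$. Lions' theorem on coercive evolution equations [20] then makes (9) and (10) well posed.

(a) The difference $\rho''-\rho'$ has zero mass and $\nabla W$ is Lipschitz, so

$$\|F_t''-F_t'\|_\infty\le C\big(\|\rho_t''-\rho_t'\|+|x''(t)-x'(t)|\big).$$

Write $\rho''F''-\rho'F'=(\rho''-\rho')F''+\rho'(F''-F')$. Then (12) with $s=2a$ and Gronwall's inequality give the first claim. In this decomposition, now replace the factor $F''$ by $F$, the factor $\rho'$ by $\rho$, and $F''-F'$ by its linearization. Each replacement changes the flux by $O(\varepsilon\delta)$ in $H$. Another application of (12) gives the second claim.

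(b) The exponent $s$ can increase from $2a'$ to $2a$ within time $\frac14$. Hence for $t\le\frac34$ the uncontrolled evolution from $t$ to $T$ is bounded from $L^2(e^{2a'|z|^2})$ to $H$. By duality, $p_t$ is bounded in $L^2(e^{-2a'|z|^2})$. The integral in (10) and its derivatives are $O(\langle z\rangle)$ by (5). Thus (3) gives (11) for any $a_1\in(a',a)$. The functions satisfying (11) form a compact subset of $H'$, so $p_T\mapsto p_0$ and its adjoint are compact. ∎

## B Proof of Theorem 1

We first work on the compact invariant set $E=\mathcal K\times\mathcal X$, with the distance $\|u-u'\|=\|\rho-\rho'\|+|x-x'|$. Take $\tau\le\frac14$ and set

$$K=\lceil1/\tau\rceil,\qquad T=K\tau,\qquad K_0=\lfloor\tau^{-1/2}\rfloor<K .$$

### B.1 Finitely many updates cancel most of any perturbation

A *control* is a function $y$ that equals an arbitrary vector $y_{k+1}\in\mathbb R^m$ on $[t_k,t_{k+1})$ for $k<K_0$, and vanishes afterwards.

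**Proposition 7.** *For every $\varepsilon>0$ and $A\ge1$ there is $\tau_0>0$ with the following property. Let $\tau\le\tau_0$, $\tau^A\le\gamma\le\gamma_0$ and $u_0\in E$. Outside an event of probability at most $\varepsilon$, the solutions of (9) along the random trajectory satisfy*

$$\inf_{\text{controls }y}\|\xi_T\|\le\varepsilon\|\xi_0\|\qquad\text{for all }\xi_0\in H_0 .$$

*Proof.* Constants in this proof may depend on $\varepsilon$ and $A$.

**Step 1: Duality.** For $Y=(\rho,p)$, define

$$\Psi(Y;x)=\int\operatorname{div}(\rho\nabla p)\,\nabla_xJ(z,x)\,dz,\qquad[p]=\sup\{\langle p,\xi\rangle:\xi\in H_0,\ \|\xi\|\le1\}.$$

Let $p$ solve (10), and put $Y_t=(\rho_t,p_t)$. Then

$$\langle p_T,\xi_T\rangle=\langle p_0,\xi_0\rangle+\tau\sum_{k<K_0}G_k\cdot y_{k+1},\qquad G_k=\frac1\tau\int_{t_k}^{t_{k+1}}\Psi(Y_t;x_{k+1})\,dt .$$

If the conclusion fails, the Hahn–Banach theorem gives a solution $p$ with

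$$\|p_T\|_{H'}\le1,\qquad[p_0]\ge\varepsilon,\qquad G_k=0\ \text{ for all }k<K_0 .\tag{13}$$

This $p$ depends on all the batches, including future ones. We will approximate $G_k$ by members of a small family of adapted sequences.

**Step 2: Finite order of vanishing.** Let $\mathcal Y$ be the set of pairs $(\rho,p)$ with $\rho\in\mathcal K$ and $p$ satisfying the bounds (11). Let $\mathcal Y_\varepsilon=\{(\rho,p)\in\mathcal Y:[p]\ge\varepsilon\}$. Both sets are compact in $C^\infty_{\rm loc}$. Indeed, (5) and (11) make $[p]$ continuous on $\mathcal Y$, and they also make every $\partial_x^\nu\Psi$ continuous on $\mathcal Y\times\mathcal X$.

Suppose that $\Psi(Y;\cdot)$ and all its derivatives vanish at some $x\in\mathcal X$. Assumption 4 gives $\operatorname{div}(\rho\nabla p)=0$. Multiplying by $p$ and integrating yields $\int\rho|\nabla p|^2=0$, so $p$ is constant and $[p]=0$. By compactness, there are therefore $r\in\mathbb N$ and $c_0>0$ such that

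$$\max_{|\nu|\le r}|\partial_x^\nu\Psi(Y;x)|\ge c_0\qquad\text{on }\mathcal Y_\varepsilon\times\mathcal X .\tag{14}$$

Fix an integer $R>2Ar$.

**Step 3: Expansion in time.** We use a Chen–Fliess expansion [21]. Let $\mathcal S$ be the Fréchet space of smooth pairs $(\rho,p)$ such that each derivative of $\rho$ is $O(e^{-s|z|^2})$ for all $s<2a$, and each derivative of $p$ is $O(e^{s|z|^2})$ for all $s>a$. The set $\mathcal Y$ is bounded in $\mathcal S$.

Equations (1) and (10) have the form $\dot Y=\mathcal V(Y,x(t))$. They involve only differentiation, multiplication by functions whose derivatives grow at most linearly, and integrals with Gaussian decay. Thus $\mathcal V(\cdot,x)$ is a continuous polynomial map of degree two from $\mathcal S$ to itself, and $\Psi(\cdot;x)$ is a continuous bilinear form. Both are smooth in $x$ by Assumption 2. Define $\Psi_0=\Psi$ and

$$\Psi_j(Y;x,x^1,\dots,x^j)=D_Y\Psi_{j-1}(Y;x,x^1,\dots,x^{j-1})\,\mathcal V(Y,x^j).$$

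For all $j$ and $l$, the functions $\Psi_j(Y;\cdot)$ are bounded in $C^l(\mathcal X^{j+1})$, uniformly over $Y\in\mathcal Y$.

For $t\le\frac12$, the curve $Y_t$ stays in $\mathcal Y$ by Lemma 6, and its equation makes it piecewise $C^1$ in $\mathcal S$. Applying the fundamental theorem of calculus $R$ times gives

$$\Psi(Y_t;x)=\sum_{j<R}\ \int_{0<s_j<\dots<s_1<t}\Psi_j\big(Y_0;x,x(s_1),\dots,x(s_j)\big)\,ds+O(t^R).\tag{15}$$

For $Y\in\mathcal Y_\varepsilon$ and $k<K_0$, let $G_k^Y$ be the average over $t\in[t_k,t_{k+1}]$ of the sum in (15), with $Y_0$ replaced by $Y$ and $x$ by $x_{k+1}$. This is a deterministic function of $x_1,\dots,x_{k+1}$. Since $t\le\sqrt\tau$, as a function of $x_{k+1}$ it satisfies

$$\|G_k^Y-\Psi(Y;\cdot)\|_{C^{r+1}(\mathcal X)}\le C\sqrt\tau .\tag{16}$$

**Step 4: Counting.** A bounded subset of $C^l$ on a convex body of dimension $D$ can be covered by $\exp(C\delta^{-D/l})$ balls of radius $\delta$ in the uniform norm (Kolmogorov–Tikhomirov; see [22, Theorem 2.7.1]). Apply this to the functions $\Psi_j(Y;\cdot)$, $j<R$, with $D\le mR$, $l=2mR^2$ and $\delta=\tau^{R/2}$. We obtain a deterministic set $\mathcal N\subset\mathcal Y_\varepsilon$ with

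$$|\mathcal N|\le\exp(C\tau^{-1/4})$$

such that every $Y_0\in\mathcal Y_\varepsilon$ has some $Y\in\mathcal N$ with $\max_{j<R}\|\Psi_j(Y_0;\cdot)-\Psi_j(Y;\cdot)\|_\infty\le2\delta$. By (15), condition (13) implies that

$$\text{for some }Y\in\mathcal N,\qquad|G_k^Y|\le C\tau^{R/2}\ \text{ for all }k<K_0 .\tag{17}$$

**Step 5: One fresh batch.** We claim that, given $\zeta_0,\dots,\zeta_{k-1}$, the law of $x_{k+1}$ dominates a fixed multiple of the uniform law on some ball of radius $\varrho=c_1\gamma$.

To see this, fix $x^*\in\mathcal X$ and choose $\zeta^*$ at which $D_\zeta g(\zeta^*,x^*)$ has rank $m$. Consider the image under $g(\cdot,x)$ of Lebesgue measure on the unit ball around $\zeta^*$. By the implicit function theorem, for all $x$ near $x^*$ this image dominates a fixed multiple of Lebesgue measure on a fixed ball. The density of $\zeta_k$ is bounded below on compact sets by (5). Covering $\mathcal X$ by finitely many such neighborhoods proves the claim. We may decrease $c_1$ at the cost of decreasing the multiple.

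Fix $Y\in\mathcal N$. By (14) and (16), for small $\tau$ some component of $G_k^Y$ has a derivative of order at most $r$ that is bounded away from zero at the center of this ball. Its Taylor polynomial of degree $r$, rescaled to the unit ball, has a coefficient of size at least $c\varrho^r$.

All norms on polynomials of degree at most $r$ are equivalent, including the $C^0$ and $C^1$ norms on the unit ball. So this polynomial exceeds $c_2\varrho^r$ in modulus on a fixed fraction of the ball, with $c_2$ independent of $c_1$. The Taylor remainder is $O(\varrho^{r+1})$. Choosing $c_1$ small, we conclude that

$$\mathbb P\big(|G_k^Y|\ge c\gamma^r\ \big|\ \zeta_0,\dots,\zeta_{k-1}\big)\ge c .$$

Since $\gamma\ge\tau^A$ and $R>2Ar$, we have $C\tau^{R/2}<c\gamma^r$ for small $\tau$. Successive conditioning and a union bound show that (17) has probability at most

$$\exp(C\tau^{-1/4})\,(1-c)^{K_0}.$$

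This tends to zero as $\tau\to0$. ∎

### B.2 A Doeblin–Fortet inequality

Let $\boldsymbol\zeta=(\zeta_0,\dots,\zeta_{K-1})$. For the chain started at $u\in E$, write $u_K=\Phi(u,\boldsymbol\zeta)$, and let $q(u,\cdot)$ be the density of $\boldsymbol\zeta$. With the batches fixed, (2) is a contraction that does not involve $\rho$. Lemma 6(a) therefore gives

$$\|\Phi(u,\boldsymbol\zeta)-\Phi(u',\boldsymbol\zeta+h)\|\le C_0\|u-u'\|+C_\tau|h| ,\tag{18}$$

where $C_0$ is independent of $\tau$ and $\gamma$. The same bound holds at intermediate steps. We also have

$$\int|q(u,\boldsymbol\zeta)-q(u',\boldsymbol\zeta+h)|\,d\boldsymbol\zeta\le C_\tau\big(\|u-u'\|+|h|\big).\tag{19}$$

Indeed, $q$ is the product of the conditional densities $\rho_{t_k}^{\otimes n}\otimes\bar\rho^{\otimes n}$. Replace one factor at a time and integrate from the last variable backwards. Each replacement is bounded using (18), the inequality $\|\cdot\|_{L^1}\le C\|\cdot\|$, and the uniform $W^{1,1}$ bounds on $\mathcal K$ and $\bar\rho$.

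Fix $\varepsilon=1/(4+4C_0)$ and take $\tau_0$ from Proposition 7.

**Proposition 8.** *If $\tau\le\tau_0$ and $\tau^A\le\gamma\le\gamma_0$, then every Lipschitz $\varphi:E\to\mathbb C$ satisfies*

$$\operatorname{Lip}(P^K\varphi)\le\tfrac12\operatorname{Lip}(\varphi)+C_\tau\|\varphi\|_\infty .$$

*Proof.* By (18) and (19), the inequality holds with $C_0$ in place of $\frac12$. If it fails with $\frac12$ for every choice of $C_\tau$, there are therefore $\varphi_j$ with $\operatorname{Lip}(\varphi_j)=1$ and $\|\varphi_j\|_\infty\to0$, and states $v_j,v_j'\in E$, such that

$$|P^K\varphi_j(v_j')-P^K\varphi_j(v_j)|>\tfrac12\delta_j,\qquad\delta_j=\|v_j'-v_j\|.\tag{20}$$

Necessarily $\delta_j\to0$. Along a subsequence, $v_j\to u$ and $(v_j'-v_j)/\delta_j$ converges weakly to some $(\xi_0,y_0)\in H_0\times\mathbb R^m$ with $\|\xi_0\|\le1$.

For every $\boldsymbol\zeta$ and $h=(h_0,\dots,h_{K-1})$, Lemma 6 gives

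$$\delta_j^{-1}\big\|\Phi(v_j',\boldsymbol\zeta)-\Phi(v_j,\boldsymbol\zeta+\delta_jh)\big\|\longrightarrow e_h(\boldsymbol\zeta):=\|\xi_T\|+|y_K| .\tag{21}$$

Here $\xi$ solves (9) along the trajectory from $u$, with $y=y_{k+1}$ on $[t_k,t_{k+1})$ and

$$y_{k+1}=\big(\mathrm{Id}-\gamma D_xg(\zeta_k,x_k)\big)y_k+\gamma D_\zeta g(\zeta_k,x_k)\,h_k .$$

Weak convergence of the initial data suffices because of the compactness in Lemma 6(b). By (18), the quotients in (21) are bounded for fixed $h$, and $e_0\le C_0$.

By Assumption 3, almost surely every $D_\zeta g(\zeta_k,x_k)$ is onto. Thus $h$ can produce any sequence $y_1,\dots,y_K$, and in particular any control. Proposition 7 gives

$$\int\inf_he_h(\boldsymbol\zeta)\,q(u,\boldsymbol\zeta)\,d\boldsymbol\zeta\le\varepsilon+C_0\varepsilon=\tfrac14 .$$

The infimum may be taken over rational $h$. By monotone convergence, finitely many vectors $h^i$ already give $\int\min_ie_{h^i}\,q(u,\cdot)<\frac12$. Partition the sample space according to the minimizing index and mollify the indicator functions. This gives Lipschitz functions $\chi_i\ge0$ with

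$$\sum_i\chi_i=1,\qquad\sum_i\int\chi_i\,e_{h^i}\,q(u,\cdot)<\tfrac12 .$$

Now use (19) and $\|\varphi_j\|_\infty\to0$. In the second line below, we also translate the $i$-th integral by $\delta_jh^i$ and use that $\chi_i$ is Lipschitz:

$$P^K\varphi_j(v_j')=\sum_i\int\varphi_j\big(\Phi(v_j',\boldsymbol\zeta)\big)\,\chi_i(\boldsymbol\zeta)\,q(v_j,\boldsymbol\zeta)\,d\boldsymbol\zeta+o(\delta_j),$$

$$P^K\varphi_j(v_j)=\sum_i\int\varphi_j\big(\Phi(v_j,\boldsymbol\zeta+\delta_jh^i)\big)\,\chi_i(\boldsymbol\zeta)\,q(v_j,\boldsymbol\zeta)\,d\boldsymbol\zeta+o(\delta_j).$$

Subtract and divide by $\delta_j$. By (19), (21) and dominated convergence, the upper limit of the modulus is less than $\frac12$. This contradicts (20). ∎

### B.3 Rest points and the spectrum

From here on, all constants may depend on $\tau$ and $\gamma$.

**Lemma 9.** *Let $D\subset E$ be nonempty, closed and invariant under $\Theta(\cdot,\zeta)$ for some batch $\zeta$. Then $D$ contains a point $(\rho^*,\hat x(\zeta))$, where $\rho^*$ is a steady state of (1) for $x(t)\equiv\hat x(\zeta)$. This point is fixed by $\Theta(\cdot,\zeta)$.*

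*Proof.* Iterating $\Theta(\cdot,\zeta)$ drives the model to $\hat x=\hat x(\zeta)$. So the slice $\{\rho:(\rho,\hat x)\in D\}$ is nonempty and compact. It is invariant under the time-$\tau$ map of (1) with the model frozen at $\hat x$. The energy $\mathcal E(\cdot,\hat x)$ is continuous on $\mathcal K$ by (5), and dissipates at the rate $\int\rho|\nabla\delta_\rho\mathcal E|^2$. Its minimizer on the slice dissipates nothing on $[0,\tau]$, and is therefore a steady state. ∎

*Proof of Theorem 1.* By the one-step versions of (18) and (19), $P$ is bounded on $\operatorname{Lip}(E)$. For such a Markov operator on a compact metric space, the Ionescu Tulcea–Marinescu theorem [23] and Proposition 8 give

$$P^k=\sum_l\omega_l^k\,\Pi_l+\mathcal R^k .$$

The sum runs over finitely many eigenvalues of modulus one, the eigenprojections $\Pi_l$ have finite rank, and $\|\mathcal R^k\|\le Ce^{-ck}$ on $\operatorname{Lip}(E)$.

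*No periodicity.* Suppose $P\varphi=\omega\varphi$ with $|\omega|=1$ and $\varphi\ne0$. Let $D$ be the set where $|\varphi|$ is maximal. For $u\in D$, equality in the triangle inequality forces $\varphi(\Theta(u,\zeta))=\omega\varphi(u)$ almost surely. Batches have a positive density and $\Theta$ is continuous, so this holds for every $\zeta$. Hence $D$ is invariant, and evaluating at the fixed point from Lemma 9 gives $\omega=1$. Thus

$$\|P^k-\Pi\|\le Ce^{-ck}\quad\text{on }\operatorname{Lip}(E)\tag{22}$$

for a finite-rank projection $\Pi$.

*Parts (a) and (c).* Invariant laws exist because $E$ is compact and $P$ is Feller. By (6), all invariant laws are carried by $E$. Each is determined by its values on the range of $\Pi$, so they span a finite-dimensional space. Distinct ergodic laws are mutually singular, hence linearly independent. So there are finitely many, and every invariant law is a convex combination of them.

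For Lipschitz $\varphi$, the function $\Pi\varphi$ is continuous and invariant, so it equals $\int\varphi\,d\pi_i$ on the support of $\pi_i$. The supports are therefore disjoint. Each is invariant under $\Theta(\cdot,\zeta)$ for every $\zeta$, again by continuity and positivity of the batch density. Lemma 9 places a different steady state in each support, which proves (c).

*Part (b).* Couple the samples from two populations optimally and apply (4). This shows that $P$ multiplies $\mathsf d$-Lipschitz constants on $\mathcal P_2\times\mathcal X$ by at most some $\Lambda\ge2$. On $E$ we have $\mathsf d\le C\|\cdot\|$.

Let $\varphi$ be a test function. Comparing $u_{k-l}$ with a nearest point of $E$, and using (6) and (22), gives

$$|P^{k+1}\varphi(u_0)-P^k\varphi(u_0)|=\big|\mathbb E\,(P^{l+1}\varphi-P^l\varphi)(u_{k-l})\big|\le Ce^{-cl}+C\Lambda^l(1+M_2(\rho_0))e^{-c(k-l)} .$$

Take $l=\lfloor\kappa k\rfloor$ with $\kappa>0$ small. The right side is then at most $C(1+M_2(\rho_0))e^{-c'k}$. Summing over $k$ shows that $\operatorname{Law}(u_k)$ is Cauchy at the claimed rate. Its limit $\pi_{u_0}$ is carried by $E$, by (6). It is invariant because $P$ preserves bounded Lipschitz functions.

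Finally, put $\bar\varphi(u)=\int\varphi\,d\pi_u$ and $\hat\varphi=\sum_{k\ge0}(P^k\varphi-\bar\varphi)$. Then $\varphi=\bar\varphi+\hat\varphi-P\hat\varphi$. The sequence $\bar\varphi(u_k)$ is a bounded martingale, so it converges, and it is constant if $I=1$. By (7), $\hat\varphi(u_k)$ is bounded. The averages of the bounded martingale differences $\hat\varphi(u_{k+1})-P\hat\varphi(u_k)$ therefore tend to zero almost surely. This proves the claim about time averages. ∎

## C Proof of Theorem 2

Put $\mathsf M=1+M_2(\rho_0^N)$. The computation (7) applies to the particle system and gives $\mathbb E\,M_2(\rho_t^N)\le C\mathsf M$ for all $t$.

We first bound the error in one step. Given the agents' positions and the model at time $t_k$, the update $x_{k+1}$ has the same law as in the mean-field chain started at $u_k^N$. Condition on this update too. Let $\rho_t$ solve (1) from $\rho^N_{t_k}$. Let $\tilde Z^i$ follow its drift $F_t$, with the same starting point and Brownian motion as $Z^i$.

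The $\tilde Z^i$ are independent, and their empirical measure $\mu_t^N$ has mean $\rho_t$. For an integer $R\ge1$, divide $[-R,R]^d$ into cubes of side $1/R$. The mass of $\mu_t^N$ in a cube $Q$ has variance at most $\rho_t(Q)/N$. By Cauchy–Schwarz,

$$\mathbb E\,W_1(\mu_t^N,\rho_t)\le C\,(1+M_2(\rho_t))\,\big(R^{-1}+R^{d+1}N^{-1/2}\big).$$

Choose $R=\lceil N^{c_3}\rceil$ with $c_3=1/(2d+4)$. The quantity $\Delta_t=\frac1N\sum_i|Z_t^i-\tilde Z_t^i|$ satisfies $\dot\Delta\le C\Delta+CW_1(\mu_t^N,\rho_t)$. Hence, for every bounded $\mathsf d$-Lipschitz $\varphi$,

$$|\mathbb E\varphi(u_{k+1}^N)-\mathbb E\,P\varphi(u_k^N)|\le C\operatorname{Lip}_{\mathsf d}(\varphi)\,\mathsf M\,N^{-c_3}.$$

For a test function $\varphi$, telescope over the last $l\le k$ steps and apply Theorem 1(b) from $u^N_{k-l}$:

$$\Big|\mathbb E\varphi(u_k^N)-\int\varphi\,d\pi_1\Big|\le C\mathsf M\big(\Lambda^lN^{-c_3}+e^{-cl}\big).$$

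The choice $l=\min\{k,\lfloor c_3\log N/(2\log\Lambda)\rfloor\}$ finishes the proof. ∎

## D Proofs for the Examples

### D.1 Proof of Theorem 3

All derivatives of positive order of $\ell$ and $\phi$ are bounded, and $|\phi|=1$. This gives Assumptions 1 and 2.

*Threshold classifier.* Assumption 3 holds because $\partial_{z^1}g=-b\,\ell''(bz^1-x)/n\ne0$.

Let $\sigma$ be as in Assumption 4. Since $\psi'$ is bounded and holomorphic in a strip, $x\mapsto\int\sigma(z)\psi(bz-x)\,dz$ is analytic. Its derivatives vanish at a point, so it is constant. Hence $\int\sigma(z)\psi''(bz-x)\,dz=0$ for all $x$. As $\psi''$ is a nonzero Schwartz function, the Fourier transform of $\sigma$ vanishes on an open set. That transform is entire, so $\sigma=0$.

*Linear classifier.* Fix $x$. The maps $z\mapsto\ell'(x\cdot\phi)\phi$ and $z\mapsto-\ell'(-x\cdot\phi)\phi$ parametrize analytic hypersurfaces in $\mathbb R^{d+1}$, being radial graphs over hemispheres. If $D_\zeta g$ never had full rank, all their tangent spaces would coincide. Then, for some $e\ne0$, the function $\ell'(x\cdot v)\,e\cdot v$ would be constant on a hemisphere, and hence on the sphere. This is impossible because it changes sign. So some maximal minor of $D_\zeta g$ is a nonzero analytic function of $\zeta$, and Assumption 3 follows.

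For Assumption 4, the analytic function $x\mapsto\int\sigma\,\psi(x\cdot\phi)$ is again constant. Differentiating at $0$ gives $\psi^{(k)}(0)\int\sigma\,\phi^\nu=0$ for $|\nu|=k\ge1$. Since $\psi$ is not a polynomial, $\psi^{(k)}(0)\ne0$ for infinitely many $k$ of one parity. Using $|\phi|=1$, we see that $\sigma$ annihilates every polynomial in $\phi$ of that parity. Every continuous function with compact support in the open hemisphere extends to the sphere with that parity. The Stone–Weierstrass theorem gives $\sigma=0$.

*Uniqueness.* In case (a), take a batch with $z^i=\bar z^i$ for all $i$. Then $g(\zeta,0)=0$, so $\hat x(\zeta)=0$, and $J(\cdot,0)$ is constant. The frozen equation has strongly convex confinement and convex interaction, so its steady state is unique [24]. In case (b), the only steady state at any $x$ is proportional to $e^{-U(\cdot,x)/\alpha}$. Theorem 1(c) applies in both cases. ∎

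### D.2 Proof of Theorem 4

Put $\theta=x/2$ and $\mu=\frac9{10}\int z\,d\rho$. Using $\ell(2s)=s+\log(2\cosh s)$, we find

$$F=-z+\mu+\tanh(z-\theta),\qquad g=2\beta\theta-\frac1{2n}\sum_i\big[\tanh(z^i-\theta)+\tanh(\bar z^i-\theta)\big].$$

For frozen $\theta$, a steady state has the form $\rho_{\mu,\theta}\propto\cosh(z-\theta)\,e^{-(z-\mu)^2/2}$. This is a mixture of $\mathcal N(\mu+1,1)$ and $\mathcal N(\mu-1,1)$ with mean $\mu+\tanh(\mu-\theta)$. Steady states therefore correspond to solutions of

$$\mu=9\tanh(\mu-\theta).\tag{23}$$

With $s=\mu-\theta$, this reads $9\tanh s-s=\theta$. The left side is odd and has its local maximum $\theta_*=6\sqrt2-\operatorname{arcosh}3$ at $s=\operatorname{arcosh}3$. So (23) has exactly one solution when $|\theta|>\theta_*$. At $\theta=\theta_*$, one solution is $\mu=6\sqrt2$.

(a) A steady state with exact gradients solves (23) and

$$4\beta\theta-\int\tanh(z-\theta)\,d(\rho_{\mu,\theta}+\bar\rho)=0 .\tag{24}$$

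One solution is $(0,0)$. Consider the rectangle $(\mu,\theta)\in[8,9]\times[0,5]$. The function $\mu-9\tanh(\mu-\theta)$ is negative at $\mu=8$, since $9\tanh3>8$, and positive at $\mu=9$.

Both Gaussian components of $\rho_{\mu,\theta}$ have means in $[7,10]$. So the left side of (24) is negative at $\theta=0$. At $\theta=5$ the integral is at most $\mathbb E\tanh(X+5)+\mathbb E\tanh(X-5)=0$, where $X\sim\mathcal N(0,1)$, so the left side is positive. The Poincaré–Miranda theorem gives a solution in the rectangle. Its reflection is a third solution.

(b) The stated condition is $\beta<1/(2\theta_*)$. Batches whose samples all coincide realize every $\hat x\in(-1/\beta,1/\beta)$. If the condition holds, one of them has $\hat x/2>\theta_*$, and Theorem 1(c) gives $I=1$.

Now let $\beta\ge1/(2\theta_*)$. Start from $x_0=0$ and $\rho_0=\rho_{6\sqrt2,\theta_*}$. The update preserves $|x|\le1/\beta$, so $\theta(t)\le\theta_*$ for every sequence of batches. Fix such a sequence. Let $\underline Z$ be the stationary process for the frozen value $\theta_*$, with the same initial value and Brownian motion as $Z$.

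The drift is Lipschitz, increasing in $\mu$ and decreasing in $\theta$. Hence

$$\frac d{dt}\,\mathbb E(\underline Z_t-Z_t)_+\le C\,\mathbb E(\underline Z_t-Z_t)_+ .$$

By Gronwall's inequality, $Z_t\ge\underline Z_t$, so $\mu_t\ge6\sqrt2$ for all $t$. The reflected initial state gives $\mu_t\le-6\sqrt2$ for all $t$. The two limits in Theorem 1(b) are different, so $I\ge2$. ∎
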